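\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{natbib}
\usepackage{geometry}

\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{\Large A short proof of the oracle rate for scaled principal components when the factor number is over-estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Barigozzi and Cho (2020) states that their blockwise scaled Principal Component (PC) estimator recovers the common component of a factor model uniformly at the oracle rate, even when too many factors are fitted. We give a short proof based on one exact identity for the estimation error. It uses neither the Davis--Kahan theorem nor a Bernstein inequality for dependent data, and it needs no stationarity. The statement requires one correction. The original argument applies a strong mixing bound between an observation and data on both sides of it, which strong mixing does not permit, and we construct a triangular array that meets all the printed assumptions but violates the rate. We prove the result, with the estimator, block length and rate unchanged, when mixing is understood as absolute regularity. Under strong mixing alone, the same proof gives the rate if the eigenvectors are computed from one side of each block and the blocks are slightly longer.
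\end{abstract}

\section{Introduction}

Factor models describe a large panel of time series through a few latent variables. An $n$-dimensional series is written as
\begin{align}
\label{eq:model}
\mbf x_t = \bm\chi_t + \bm\vep_t, \qquad \bm\chi_t = \bm\Lambda \mbf f_t, \qquad 1 \le t \le T,
\end{align}
where $\mbf f_t$ holds a fixed number $r$ of factors, $\bm\Lambda = [\bm\lambda_1, \ldots, \bm\lambda_n]^\top$ holds the loadings and $\bm\vep_t$ is idiosyncratic. The PC estimator of $\bm\chi_t$ projects $\mbf x_t$ onto $\wh r$ leading sample eigenvectors. If $\wh r > r$, the surplus eigenvectors may concentrate on a few coordinates and spoil the estimates of those series.

\citet{bc2020}, referred to below as BC, proposed to shrink each eigenvector until its entries are $O(n^{-1/2})$, and to compute it from data well separated in time from the observation being projected. Their Proposition~3 states that the resulting estimator satisfies
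\begin{align}
\label{eq:rate}
\max_{1 \le i \le n} \max_{1 \le t \le T} \vert \wh\chi_{it} - \chi_{it} \vert = O_p(\rho_{n,T} \log T),
\qquad \rho_{n,T} = \sqrt{\frac{\log n}{T}} \vee \frac{1}{\sqrt n},
\end{align}
which is the rate they obtain for the `oracle' PC estimator with $r$ known.

\subsection{Our contributions}

The proof in BC compares sample and population eigenvectors, first in norm through the Davis--Kahan theorem \citep{yu2015}, then row by row through a perturbation bound for inverse eigenvalues. It goes on to bound the error of the oracle estimator, and finally the contribution of the surplus eigenvectors.

We replace all of these steps by one identity. Write the sample covariance matrix as $\wh{\bm\Gamma} = \bm\Lambda\bm\Lambda^\top + \mbf R$ and the estimator as $\bm\Pi \mbf x_t$. The span of the $r$ leading sample eigenvectors contains a vector $\mbf u$ with $\bm\Lambda^\top \mbf u = \mbf f_t$, so that $\bm\chi_t = \wh{\bm\Gamma}\mbf u - \mbf R\mbf u$. As $\bm\Pi$ leaves $\wh{\bm\Gamma}\mbf u$ unchanged,
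\begin{align}
\label{eq:identity}
\bm\Pi \mbf x_t - \bm\chi_t = (\mbf I_n - \bm\Pi)\mbf R \mbf u + \bm\Pi \bm\vep_t.
\end{align}
No population eigenvector or rotation matrix appears, and true and surplus factors are treated together. We control $\mbf R$ and $\bm\Pi\bm\vep_t$ directly. The only result on dependent data that we quote is the classical covariance inequality~\eqref{eq:cov}; in particular, we do without the Bernstein inequality of \citet{mpr2011} used by BC.

We depart from the printed statement in one respect. The treatment of $\bm\Pi\bm\vep_t$ in Lemma~4 of BC uses a two-sided mixing bound that their assumptions do not imply. Proposition~\ref{prop:counter} shows that both that lemma and~\eqref{eq:rate} can fail under those assumptions, so some amendment is necessary. Proposition~\ref{prop:main} establishes~\eqref{eq:rate} under each of three alternative amendments.

\subsection{Relationship to the existing literature}

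The estimator, the rate and the observation that scaling spares the $r$ leading eigenvectors are due to BC, who build on \citet{fan2013} and \citet{bcf2018}. We know of no other proof of their result. \citet{liao2026} study the unmodified PC estimator with $\wh r > r$ through local laws for random matrices. They require serially independent idiosyncratic components and $n \asymp T$, and so do not cover the present setting.

Rearranging the sample eigenvalue equation is a standard device in factor analysis; see \citet{bai2003} and, closest to our aim, the simplified proofs of \citet{baing2020} for known $r$. It also underlies entrywise eigenvector analysis \citep{abbe2020}. Identity~\eqref{eq:identity} is a variant of this device. Decoupling in total variation is likewise standard, and \citet{semenova2023} use it to justify leaving out neighbouring blocks under absolute regularity.

That the distant past and future can jointly determine a strongly mixing process was shown by \citet{bradley1986} and \citet{burton1996}. Our counterexample produces this effect through a sample eigenvector. Its mixing bound rests on Lindsey's lemma for inner products modulo two, as used by \citet{chor1988}.

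\subsubsection*{Structure of the paper}

Section~\ref{sec:fm} sets out the assumptions and the estimator, Section~\ref{sec:res} states the results and Section~\ref{sec:conc} concludes. The whole proof of~\eqref{eq:rate} is in Appendices~\ref{app:main} and~\ref{app:lemmas}. Appendix~\ref{app:counter}, on which that proof does not depend, gives the counterexample.

\subsubsection*{Notation}

We write $\Vert \cdot \Vert$ for the Euclidean and spectral norms, $\Vert \cdot \Vert_\infty$ for the largest absolute entry of a vector and $\Vert \cdot \Vert_{2,\infty}$ for the largest Euclidean row norm of a matrix. For a random variable, $\Vert X \Vert_{L^p} = (\E|X|^p)^{1/p}$ and $\Vert X \Vert_{\psi_1} = \inf\{k > 0: \E e^{|X|/k} \le 2\}$. For $\sigma$-algebras, $\alpha(\mc A, \mc B) = \sup_{A \in \mc A, B \in \mc B} |\p(A \cap B) - \p(A)\p(B)|$. Positive constants $c, C$ do not depend on $n$ or $T$ and may change between occurrences.

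\section{The approximate dynamic factor model}
\label{sec:fm}

\subsection{Model and assumptions}

All variables in~\eqref{eq:model} have mean zero. Their law may vary with $n$, as in Example~1 and Model~2 of BC, but the constants below are fixed.

\begin{assum}[Identification]
\label{as:id}
(i) The eigenvalues of $n^{-1}\bm\Lambda^\top\bm\Lambda$ are at least $h > 0$ for large $n$, and $\max_i \Vert \bm\lambda_i \Vert \le \bar\lambda$.
(ii) For all $t$, $\E(\mbf f_t\mbf f_t^\top) = \mbf I_r$, $\E(\mbf f_t\bm\vep_t^\top) = \mbf 0$ and $\Vert \E(\bm\vep_t\bm\vep_t^\top) \Vert \le C_\vep$.
\end{assum}

\begin{assum}[Dimensions]
\label{as:nt}
The dimension $n$ diverges with $T$, and $n = O(T^\kappa)$ for a fixed $\kappa > 0$.
\end{assum}

\begin{assum}[Tail behaviour]
\label{as:tail}
$\Vert f_{jt} \Vert_{\psi_1} \le B_f$ and $\Vert \mbf v^\top\bm\vep_t \Vert_{\psi_1} \le B_\vep$ for all $j$, $t$ and all non-random unit vectors $\mbf v$.
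\end{assum}

\begin{assum}[Strong mixing]
\label{as:mix}
Let $\mc F_s^e = \sigma\{(\mbf f_t, \bm\vep_t),\, s \le t \le e\}$ and $\alpha(k) = \max_{1 \le t \le T} \alpha(\mc F_{-\infty}^t, \mc F_{t+k}^\infty)$. For some $c_\alpha, \beta > 0$, we have $\alpha(k) \le \exp(-c_\alpha k^\beta)$ for all $k$ and $T$.
\end{assum}

These conditions follow from Assumptions~1--4 of BC. We omit their requirements of weak stationarity and of a limit for $n^{-1}\bm\Lambda^\top\bm\Lambda$ with distinct eigenvalues.

We also use the absolute regularity coefficient $\mathsf b(k)$. This is the maximum over $1 \le t \le T$ of the total variation distance between the joint law of $(\mbf f_s, \bm\vep_s)_{s \le t}$ and $(\mbf f_s, \bm\vep_s)_{s \ge t+k}$ and the product of their laws.

\subsection{Blockwise scaled PC estimator}

Divide $\{1, \ldots, T\}$ into consecutive blocks $I_\ell$ of length $b_T = \lceil \log^{1/\beta + \delta} T \rceil$, where $\delta > 0$ and the last block may be shorter. Let $\bar I_\ell$ be what remains after $I_\ell$ and its neighbouring blocks are removed. The training set for block $\ell$ is $J_\ell = \bar I_\ell$, as in BC, unless stated otherwise.

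Let $\wh{\mbf w}_j^{(\ell)}$ be orthonormal eigenvectors of $\wh{\bm\Gamma}^{(\ell)} = |J_\ell|^{-1}\sum_{t \in J_\ell} \mbf x_t\mbf x_t^\top$, in decreasing order of eigenvalue, chosen as measurable functions of this matrix. Given a constant $c_w > 0$, the estimator is $\wh{\bm\chi}_t = \bm\Pi^{(\ell)}\mbf x_t$ for $t \in I_\ell$, where
\begin{align}
\label{eq:est}
\bm\Pi^{(\ell)} = \sum_{j = 1}^{\wh r} \big(\nu_j^{(\ell)}\big)^{-2}\, \wh{\mbf w}_j^{(\ell)} \big(\wh{\mbf w}_j^{(\ell)}\big)^\top,
\qquad
\nu_j^{(\ell)} = 1 \vee \frac{\sqrt n\, \Vert \wh{\mbf w}_j^{(\ell)} \Vert_\infty}{c_w}.
\end{align}

\section{Consistency of the scaled PC estimator}
\label{sec:res}

\subsection{The oracle rate}

\begin{prop}
\label{prop:main}
{\it Let Assumptions~\ref{as:id}--\ref{as:mix} hold, let $\wh r$ be possibly random with $r \le \wh r \le \bar r$ for a fixed $\bar r$, and fix $c_w \ge 2\bar\lambda^2/h$. Then $c_w \ge \sqrt n \max_\ell \max_{j \le r} \Vert \wh{\mbf w}_j^{(\ell)} \Vert_\infty$ with probability tending to one. Moreover, \eqref{eq:rate} holds in each of the following cases.
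\begin{enumerate}
\item[(a)] The bound in Assumption~\ref{as:mix} holds for $\mathsf b(k)$, and $\delta > 0$ is arbitrary.
\item[(b)] We have $\delta > 1/\beta$, and the bound in Assumption~\ref{as:mix} applies to both sides of a block at once:
\begin{align}
\label{eq:twosided}
\alpha\big(\sigma(\bm\vep_t),\, \sigma(\mbf x_s, s \in J_\ell)\big) \le \exp(-c_\alpha b_T^\beta) \quad \text{for all } \ell \text{ and } t \in I_\ell.
\end{align}
\item[(c)] We have $\delta > 1/\beta$, and $J_\ell$ is the longer of the two intervals that make up $\bar I_\ell$.
\end{enumerate}}
\end{prop}

See Appendix~\ref{app:proof} for the proof. Cases (a) and (b) concern the estimator of BC itself, while case (c) adds nothing to their assumptions on the model.

\begin{rem}[Known factor number]
The same argument gives Proposition~1 of BC, the rate~\eqref{eq:rate} for the ordinary PC estimator with $\wh r = r$, under Assumptions~\ref{as:id}--\ref{as:mix} alone. Apply Lemmas~\ref{lem:det} and~\ref{lem:cov} below to the whole sample. In their notation, for $j \le r$ and uniformly in $t$,
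\[
\frac{|\wh{\mbf w}_j^\top\bm\vep_t|}{\sqrt n} = \frac{|\wh{\mbf w}_j^\top(\bm\Lambda\bm\Lambda^\top + \mbf R)\bm\vep_t|}{\sqrt n\, \wh\mu_j}
\le C\Big(\frac{\Vert \bm\Lambda^\top\bm\vep_t \Vert}{n} + \eta \Vert \bm\vep_t \Vert_\infty\Big) = O_p(\rho_{n,T}\log T)
\]
by Assumptions~\ref{as:nt}--\ref{as:tail} and a union bound. This takes the place of Lemma~\ref{lem:proj}.
\end{rem}

\subsection{The role of the mixing condition}

The proof of Lemma~4 in BC applies a mixing inequality conditionally on all the data in $\bar I_\ell$, and thereby uses~\eqref{eq:twosided}. Assumption~\ref{as:mix}, however, only compares a past with a future. The next result shows that the difference matters.

\begin{prop}
\label{prop:counter}
{\it Along a sequence of sample sizes with $n \asymp T$, there are one-factor models with weakly stationary $(f_t, \bm\vep_t)$ that satisfy Assumptions~1--4 of BC with fixed constants and have the following property. If $J_\ell = \bar I_\ell$ and $\wh r = 2$, then for every fixed $c_w > 0$ and every block length $b_T = o(T)$, there is $c > 0$ such that
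\[
\liminf_{T \to \infty}\, \p\Big(\max_{i, t} |\wh\chi_{it} - \chi_{it}| \ge c\, T^{-1/3}\Big) \ge e^{-2}/5.
\]}
\end{prop}

Here~\eqref{eq:rate} would give $O_p(T^{-1/2}\log^{3/2} T)$. The construction is in Appendix~\ref{app:counter}.

\begin{rem}[Scope]
The example is a triangular array whose idiosyncratic variances tend to zero, which the assumptions allow. It rules out any proof of the printed statement that, like the original one, uses only the bounds in those assumptions. We do not settle whether strong mixing suffices for two-sided training sets if the data are further required to come from one fixed infinite array, or to have an idiosyncratic covariance matrix bounded below. We also make no claim under~\eqref{eq:twosided} alone when $\delta \le 1/\beta$.
\end{rem}

\section{Conclusions}
\label{sec:conc}

The scaled PC estimator tolerates surplus factors because it is the identity on the leading sample eigenspace and is bounded in the maximum norm. Through~\eqref{eq:identity}, these two facts reduce the oracle rate to a bound on sample covariances and a bound on projections of $\bm\vep_t$. The second bound is where the type of mixing matters. Absolute regularity justifies training on both sides of a block, whereas strong mixing justifies training on one side.

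\appendix

\section{Proof of the main result}
\label{app:main}

\subsection{Preliminaries}
\label{app:prelim}

The three lemmas below are proved in Appendix~\ref{app:lemmas}. The first is deterministic.

\begin{lem}
\label{lem:det}
Let $\bm\Lambda$ satisfy Assumption~\ref{as:id}~(i), and let $\wh{\bm\Gamma} = \bm\Lambda\bm\Lambda^\top + \mbf R$ be symmetric with $\Vert \mbf R \Vert_{2,\infty} \le \eta\sqrt n$ and $\eta \le h/4$. Define $\wh{\mbf w}_j$, $\nu_j$ and $\bm\Pi$ from $\wh{\bm\Gamma}$ as in~\eqref{eq:est}, with $\wh r \ge r$ and $c_w \ge 2\bar\lambda^2/h$. Then $\nu_1 = \cdots = \nu_r = 1$, and for all $\mbf f \in \R^r$ and $\bm\vep \in \R^n$,
\[
\Vert \bm\Pi(\bm\Lambda\mbf f + \bm\vep) - \bm\Lambda\mbf f \Vert_\infty
\le (1 + c_w\wh r)\sqrt{2/h}\; \eta \Vert \mbf f \Vert + \frac{c_w}{\sqrt n}\sum_{j = 1}^{\wh r} |\wh{\mbf w}_j^\top\bm\vep|.
\]
\end{lem}

\begin{lem}
\label{lem:cov}
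Under Assumptions~\ref{as:id}--\ref{as:mix}, for any family of at most $T$ non-random sets $J_\ell \subset \{1, \ldots, T\}$ with $|J_\ell| \ge T/3$,
\[
\max_\ell n^{-1/2} \Vert \wh{\bm\Gamma}^{(\ell)} - \bm\Lambda\bm\Lambda^\top \Vert_{2,\infty} = O_p(\rho_{n,T}).
\]
\end{lem}

\begin{lem}
\label{lem:proj}
In each case of Proposition~\ref{prop:main},
$\max_\ell \max_{t \in I_\ell} \max_{j \le \bar r} |(\wh{\mbf w}_j^{(\ell)})^\top\bm\vep_t| = O_p(\log T)$.
\end{lem}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:proof}

In every case $|J_\ell| \ge (T - 3b_T)/2 \ge T/3$ for large $T$. Let $\eta$ be the maximum in Lemma~\ref{lem:cov}. Since $\rho_{n,T} \to 0$, we have $\eta \le h/4$ with probability tending to one, and then Lemma~\ref{lem:det} applies to all blocks. It gives the first assertion, as well as
\[
\max_t \Vert \wh{\bm\chi}_t - \bm\chi_t \Vert_\infty
\le C\eta \max_t \Vert \mbf f_t \Vert + \frac{C}{\sqrt n} \max_\ell \max_{t \in I_\ell} \max_{j \le \bar r} |(\wh{\mbf w}_j^{(\ell)})^\top\bm\vep_t|.
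\]
By Assumption~\ref{as:tail} and a union bound, $\max_t \Vert \mbf f_t \Vert = O_p(\log T)$. Lemmas~\ref{lem:cov} and~\ref{lem:proj} now give~\eqref{eq:rate}. \hfill $\Box$

\section{Further proofs}

\subsection{Proofs of the lemmas in Appendix~\ref{app:prelim}}
\label{app:lemmas}

We use Davydov's inequality \citep[Corollary~A.2]{hall1980}: if $X$ is $\mc A$-measurable and $Y$ is $\mc B$-measurable, then
\begin{align}
\label{eq:cov}
|\E(XY) - \E X\, \E Y| \le 8\, \alpha(\mc A, \mc B)^{1/2}\, \Vert X \Vert_{L^4} \Vert Y \Vert_{L^4}.
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
As $\Vert \mbf R \Vert \le \sqrt n \Vert \mbf R \Vert_{2,\infty} \le nh/4$, Weyl's inequality shows that the $r$ largest eigenvalues $\wh\mu_j$ of $\wh{\bm\Gamma}$ are at least $3nh/4$. The entries of $\bm\Lambda\bm\Lambda^\top$ are bounded by $\bar\lambda^2$, and $h \le \bar\lambda^2$. Hence, for $j \le r$,
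\[
\Vert \wh{\mbf w}_j \Vert_\infty = \frac{\Vert \wh{\bm\Gamma}\wh{\mbf w}_j \Vert_\infty}{\wh\mu_j}
\le \frac{(\bar\lambda^2 + h/4)\sqrt n}{3nh/4} \le \frac{c_w}{\sqrt n}.
\]
Thus $\nu_j = 1$ for $j \le r$, and $\bm\Pi$ is the identity on $\mc W = \mathrm{span}(\wh{\mbf w}_1, \ldots, \wh{\mbf w}_r)$.

For $\mbf u \in \mc W$ we have $\Vert \bm\Lambda^\top\mbf u \Vert^2 = \mbf u^\top(\wh{\bm\Gamma} - \mbf R)\mbf u \ge nh\Vert \mbf u \Vert^2/2$. So $\bm\Lambda^\top$ maps $\mc W$ bijectively onto $\R^r$, and $\mbf f = \bm\Lambda^\top\mbf u$ for some $\mbf u \in \mc W$ with $\Vert \mbf u \Vert \le \sqrt{2/(nh)}\, \Vert \mbf f \Vert$. Since $\bm\Lambda\mbf f = \wh{\bm\Gamma}\mbf u - \mbf R\mbf u$ and $\wh{\bm\Gamma}\mbf u \in \mc W$,
\[
\bm\Pi(\bm\Lambda\mbf f + \bm\vep) - \bm\Lambda\mbf f = (\mbf I_n - \bm\Pi)\mbf R\mbf u + \bm\Pi\bm\vep.
\]
It remains to note that $\Vert \mbf R\mbf u \Vert_\infty \le \sqrt{2/h}\; \eta\Vert \mbf f \Vert$ and that, by the definition of $\nu_j$, every $\mbf y \in \R^n$ satisfies
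\[
\Vert \bm\Pi\mbf y \Vert_\infty \le \frac{c_w}{\sqrt n}\sum_{j = 1}^{\wh r} |\wh{\mbf w}_j^\top\mbf y| \le c_w\wh r\, \Vert \mbf y \Vert_\infty. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
By Assumption~\ref{as:id}~(ii), the rows of $\E\wh{\bm\Gamma}^{(\ell)} - \bm\Lambda\bm\Lambda^\top$ have norm at most $C_\vep$. Also $\sqrt{\log(T)/T} \le \sqrt 2 \rho_{n,T}$, as one sees by treating $n \ge \sqrt T$ and $n < \sqrt T$ separately. It therefore suffices to show that the entries of $\wh{\bm\Gamma}^{(\ell)} - \E\wh{\bm\Gamma}^{(\ell)}$ are uniformly $O_p(\sqrt{\log(T)/T})$. We use the classical method of alternating blocks.

Let $q = \lceil T^{1/5} \rceil$. Since $\Vert x_{it} \Vert_{\psi_1} \le C$, we have $\p(|x_{it}x_{i't}| > q) \le 4e^{-c\sqrt q}$. Replace each product $x_{it}x_{i't}$ by zero when its modulus exceeds $q$. With probability tending to one this changes none of the products, and by the Cauchy--Schwarz inequality it changes their means by $o(1/T)$.

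Fix $i, i', \ell$, and let $S_k$ be the sum of the centred truncated products over $t \in J_\ell \cap ((k-1)q, kq]$, for $k \le \lceil T/q \rceil$. Then $|S_k| \le 2q^2$, and $\E S_k^2 \le Cq$ by~\eqref{eq:cov} and Assumption~\ref{as:mix}. For $\theta = \pm\sqrt{\log(T)/T}$ and large $T$ we have $|\theta S_k| \le 1$, so $\E e^{\theta S_k} \le 1 + C\theta^2 q$.

Put $m_k = \E(e^{\theta S_k} \mid S_{k-2}, S_{k-4}, \ldots)$. Applying~\eqref{eq:cov} to $\mathrm{sign}(m_k - \E m_k)$ and $e^{\theta S_k}$ gives $\E|m_k - \E m_k| \le 8e\,\alpha(q)^{1/2}$. By Markov's inequality, outside an event of probability at most $8eT^2\alpha(q)^{1/2}$,
\[
m_k \le 1 + C\theta^2 q + 1/T \le \exp\{(C + 1)\theta^2 q\} \quad \text{for all } k.
\]
The product of $e^{\theta S_k}/m_k$ over odd $k$ has mean one by successive conditioning, so it exceeds $T^{2\kappa + 2}$ with probability at most $T^{-2\kappa - 2}$. Outside these two events,
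\[
\theta\sum_{k \text{ odd}} S_k \le (2\kappa + 2)\log T + C\theta^2 T \le C\log T.
\]
The same holds for even $k$. Take a union bound over the $O(T^{2\kappa + 1})$ choices of $i$, $i'$, $\ell$, parity and sign of $\theta$, and divide by $|\theta|\,|J_\ell|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Fix $t \in I_\ell$ and $j \le \bar r$. The unit vector $\mbf w = \wh{\mbf w}_j^{(\ell)}$ is a function of the training data. It suffices to show that $\p(|\mbf w^\top\bm\vep_t| > C\log T) = o(1/T)$ uniformly.

In case (a), let $U$ and $V$ be the training data before and after $t$. Separate $U$ from $(\bm\vep_t, V)$, and then $\bm\vep_t$ from $V$. This shows that the law of $(U, \bm\vep_t, V)$ is within $2\mathsf b(b_T)$ in total variation of the product of its three marginals. Under the product law $\mbf w$ is independent of $\bm\vep_t$, so Assumption~\ref{as:tail} applies conditionally on $\mbf w$. Hence
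\[
\p(|\mbf w^\top\bm\vep_t| > 2B_\vep\log T) \le 2T^{-2} + 2\exp(-c_\alpha\log^{1 + \beta\delta} T) = o(1/T).
\]

In case (c), $J_\ell$ lies on one side of $t$, so Assumption~\ref{as:mix} implies~\eqref{eq:twosided}. We can therefore treat (b) and (c) together. Let $p = 2\lceil \log T \rceil$. If $\mbf w$ and $\bm\vep_t$ were independent, Assumption~\ref{as:tail} would give $\E(\mbf w^\top\bm\vep_t)^p \le (Cp)^p$. Expand the power into $n^p$ terms. Each is a monomial in $\mbf w$, bounded by one, times a monomial in $\bm\vep_t$, whose $L^4$ norm is at most $(Cp)^p$ by H\"older's inequality. Applying~\eqref{eq:cov} to each term,
\[
\E(\mbf w^\top\bm\vep_t)^p \le (Cp)^p\big\{1 + 8n^p\exp(-c_\alpha b_T^\beta/2)\big\} \le 2(Cp)^p
\]
for large $T$, because $p\log n = O(\log^2 T) = o(b_T^\beta)$. Thus $\p(|\mbf w^\top\bm\vep_t| > eCp) \le 2e^{-p} \le 2T^{-2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
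\label{app:counter}

The first and last thirds of the sample will together determine an eigenvector that neither third reveals alone, and a rare shock in the middle third will be aligned with it. For an integer $D \ge 6$, put $N = D^3$, $T = 15N$, $d = 3N + 1$ and $n = 2d$. All random variables introduced below are independent unless defined in terms of others.

\paragraph{Two subspaces.}
Name the coordinates of $\R^d$ as $u_0$ and $(y_{i,0}, y_{i,1}, u_i)$, $1 \le i \le N$. Given fair bits $a_i, a_i' \in \{0, 1\}$, let
\[
\mc V = \{y_{i,a_i} = u_{i-1},\ y_{i,1-a_i} = 0 \text{ for all } i\},
\qquad
\mc V' = \{u_i = y_{i,0} + (-1)^{a_i'}y_{i,1} \text{ for all } i\}.
\]
On $\mc V \cap \mc V'$ we have $u_i = (-1)^{a_ia_i'}u_{i-1}$. The intersection is thus spanned by one vector $\mbf v$ with $u_0 = 1$, which has $2N + 1$ entries $\pm 1$ and all others zero.

Split $\{1, \ldots, N\}$ into $D^2$ consecutive groups $G_j$ of size $D$, and set $Z_j = \prod_{i \in G_j}(-1)^{a_ia_i'}$. These signs are independent with mean $2^{-D}$, and the coordinate $u_{jD}$ of $\mbf v$ equals $Z_1\cdots Z_j$.

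Within either subspace, the constraints for different $i$ involve disjoint coordinates. So $\mc V$ has an orthonormal basis consisting of one vector determined by each $a_i$ and one fixed vector. Similarly, $\mc V'$ has one consisting of two vectors determined by each $a_i'$ and one fixed vector.

\paragraph{The model.}
Starting at time $1$, run through the basis of $\mc V$ in order of $i$, with the fixed vector last. For each basis vector $\mbf b$, let $\mbf z_t$ take the two consecutive values $\sigma\mbf b, -\sigma\mbf b$, with a new fair sign $\sigma$. Starting at time $10N + 1$, do the same for $\mc V'$. Set $\mbf z_t = \mbf 0$ at all other times. The two runs fit into the first and last thirds of the sample, and
\begin{align}
\label{eq:z}
\sum_t \mbf z_t = \mbf 0, \qquad \sum_t \mbf z_t\mbf z_t^\top = 2(\mbf P + \mbf P'),
\end{align}
where $\mbf P$ and $\mbf P'$ are the orthogonal projections onto $\mc V$ and $\mc V'$.

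Let $f_t$ be fair signs. Let $\xi_t$ and $\zeta_t$ take each of the values $\pm 1$ with probability $1/(2T)$, and be zero otherwise. Define $\mbf p_t \in \R^d$, supported on the coordinates $u_{jD}$, $1 \le j \le D^2$, as follows. If $t$ is in the middle third and $\xi_s = 0$ at all earlier times $s$ in that third, then $\mbf p_t$ agrees with $\mbf v$ on these coordinates. Otherwise these entries are new fair signs.

The law of these entries has density at most $(1 + 2^{-D})^{D^2} \le 2$ with respect to independent fair signs. Hence $\Vert \E(\mbf p_t\mbf p_t^\top) \Vert \le 2$, and the projections of $\mbf p_t$ onto unit vectors are uniformly sub-Gaussian. Let $\mbf g_t$ be centred Gaussian with covariance matrix $3\mbf I_d - \E(\mbf z_t\mbf z_t^\top) - \E(\mbf p_t\mbf p_t^\top)$. With $\mbf 1_d$ the vector of ones, define for all integers $t$
\[
\bm\Lambda = \begin{pmatrix} \mbf 1_d \\ \mbf 0 \end{pmatrix},
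\qquad
\bm\vep_t = f_t\begin{pmatrix} \mbf 0 \\ T^{-1/2}\mbf z_t + \xi_t\mbf p_t + \zeta_t\mbf g_t \end{pmatrix}.
\]
The loadings are bounded and $n^{-1}\bm\Lambda^\top\bm\Lambda = 1/2$. The $\bm\vep_t$ are centred, serially uncorrelated and uncorrelated with every $f_s$, and each has covariance matrix $\mathrm{diag}(\mbf 0, 3\mbf I_d/T)$. Their projections are uniformly sub-Gaussian. Thus weak stationarity and Assumptions~1--3 of BC hold.

\paragraph{Strong mixing.}
Fix $1 \le s \le T$, $k \ge 4$, $A \in \mc F_{-\infty}^s$ and $B \in \mc F_{s+k}^\infty$. Call the times $t \le s$ the left side and the times $t \ge s + k$ the right side. Say that a bit is {\it shown} at time $t$ if $\mbf z_t$ is built from it. Each bit and each sign $\sigma$ enters $\mbf z_t$ within four consecutive times, and so never on both sides.

We will replace some of the $Z_j$, in the definition of $\mbf p_t$ only, by new fair signs, one at a time. Let $K \subset G_j$, and write $\mbf a = (a_i)_{i \in K}$ and $\mbf a' = (a_i')_{i \in K}$. Suppose that, given all the other underlying variables, the indicator of $A \cap B$ has the form $\phi(\mbf a)\psi(\mbf a', Z_j)$ with $\phi, \psi \in \{0, 1\}$, or this form with $\mbf a$ and $\mbf a'$ exchanged. Write $\psi = \psi_0(\mbf a') + Z_j\psi_1(\mbf a')$, where $|\psi_1| \le 1$. Replacing $Z_j$ removes the second term in expectation, so it changes the conditional probability of $A \cap B$ by
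\begin{align}
\label{eq:lindsey}
\big|\E\{\phi(\mbf a)\psi_1(\mbf a')(-1)^{\mbf a^\top\mbf a'}\}\big| \le 2^{-|K|/2}.
\end{align}
This bound is Lindsey's lemma. It holds because the matrix with entries $(-1)^{\mbf a^\top\mbf a'}$ has orthogonal rows, and hence norm $2^{|K|/2}$. There are three cases.
\begin{enumerate}
\item[(i)] If $s \le 5N$, the left side involves no $a_i'$ and no $Z_j$. Replace $Z_j$ for each group in which some $a_i$ is shown on the left, taking $K = \{i \in G_j: a_i \text{ is not shown on the right}\}$. Then $K = G_j$, except possibly for the last such group, where $|K| \ge \min(D, \lfloor k/4 \rfloor)$. After the replacements, the two sides are functions of disjoint families of independent variables.
\item[(ii)] If $s + k > 10N$, argue in the same way, exchanging left with right, $a_i$ with $a_i'$, and last with first.
\item[(iii)] Otherwise, all the $a_i$ are shown on the left and all the $a_i'$ on the right. Given $(\xi_t)$, the $Z_j$ enter the process at one time at most. So we may replace all of them, with $K = G_j$. Afterwards, given $(\xi_t)$, the $\mbf p_t$ with $\xi_t \ne 0$ are independent vectors of fair signs, independent of the bits. The two sides are again independent.
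\end{enumerate}
By~\eqref{eq:lindsey}, the replacements change each of $\p(A \cap B)$, $\p(A)$ and $\p(B)$ by at most $D^2 2^{-D/2} + 2^{-\lfloor k/4 \rfloor/2}$. Therefore, for $4 \le k < T = 15D^3$,
\[
\alpha(k) \le 3\big(D^2 2^{-D/2} + 2^{-\lfloor k/4 \rfloor/2}\big) \le C\exp(-ck^{1/3}).
\]
Also $\alpha(k) = 0$ for $k \ge T$, and $\alpha(k) \le 1/4$ always. So Assumption~\ref{as:mix}, which is Assumption~4 of BC, holds with $\beta = 1/3$ and a constant $c_\alpha$ independent of $D$.

\paragraph{The estimation error.}
Consider the event that, over $1 \le t \le T$, all the $\zeta_t$ vanish and exactly one $\xi_t$ is non-zero, at a time $\tau \in (6N, 9N]$. Its probability is $(1 - 1/T)^{2T - 1}/5 \to e^{-2}/5$.

On this event, let $\tau \in I_\ell$. Once $2b_T \le N$, the three omitted blocks lie in the middle third, and~\eqref{eq:z} gives
\[
\wh{\bm\Gamma}^{(\ell)} = \mathrm{diag}\Big(\mbf 1_d\mbf 1_d^\top,\ \frac{2(\mbf P + \mbf P')}{T|\bar I_\ell|}\Big).
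\]
The leading eigenvector is proportional to $\bm\Lambda$. The largest eigenvalue of $\mbf P + \mbf P'$ is $2$, with eigenspace $\mc V \cap \mc V'$. Hence $\wh{\mbf w}_2^{(\ell)} = \pm(\mbf 0^\top, \mbf v^\top)^\top/\sqrt{2N + 1}$ and $(\nu_2^{(\ell)})^2 \le 1 \vee (3/c_w^2)$. Since $\mbf v^\top\mbf p_\tau = D^2$,
\[
|(\wh{\mbf w}_2^{(\ell)})^\top\bm\vep_\tau| = D^2/\sqrt{2N + 1} \asymp T^{1/6},
\]
contrary to the bound $O_p(\log T)$ in Lemma~4 of BC. Finally, for the series $i$ that corresponds to the coordinate $u_0$ of the lower half, we have $\chi_{i\tau} = 0$ and
\[
|\wh\chi_{i\tau}| = \frac{D^2}{(\nu_2^{(\ell)})^2(2N + 1)} \ge \frac{\min(1, c_w^2/3)}{3}\, T^{-1/3}.
\]
This proves the proposition. \hfill $\Box$

\end{document}
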